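# Counting the critical angles between two polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Seeger and Sossa described the critical angles between two polyhedral cones by means of finitely many generalized eigenvalue problems. For cones in $\mathbb R^n$ with $p$ and $q$ generators, their description bounds the number of critical angles by a quantity of order $(pq)^n$. For pointed cones with nonempty interior, we find the true order in every fixed dimension $n\ge3$. In dimension three, the largest possible number of critical angles in $]0,\pi[$ is exactly $2(p+q)$. In each fixed dimension $n\ge4$, it has order $(pq)^{\lfloor (n-1)/2\rfloor}$. For a single cone of the same kind, the answers are exactly $2p$ and order $p^{2\lfloor (n-1)/2\rfloor}$, respectively. The three-dimensional result rests on a cyclic order principle for critical pairs. In higher dimensions we construct cones that attain, up to a factor depending only on $n$, the bound obtained by counting faces.

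**Keywords** Critical angle · Angular spectrum · Polyhedral cone · Double normal · Upper bound theorem · Nonconvex optimization

**Mathematics Subject Classification** 15A18 · 52A40 · 52B05 · 90C26 · 90C33

## 1 Introduction

Maximizing the angle between two convex cones is a nonconvex problem, and this paper asks how many stationary values it can have when the cones are polyhedral. Let $S$ be the unit sphere of $\mathbb R^n$, with $n\ge3$, and let $K^*$ be the positive dual of a closed convex cone $K$. We call $K$ *regular* if it is pointed and has nonempty interior. The dual of a regular cone is regular. The following concept is due to Iusem and Seeger (2005) for one cone and to Seeger and Sossa (2016) for two.

**Definition 1.1** Let $P,Q\subseteq\mathbb R^n$ be closed convex cones. A pair $(u,v)\in(P\cap S)\times(Q\cap S)$ is a *critical pair* of $(P,Q)$ if
$$v-\langle u,v\rangle u\in P^*,\qquad u-\langle u,v\rangle v\in Q^*.$$
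The number $\theta=\arccos\langle u,v\rangle$ is then a *critical angle*. The pair and the angle are *proper* if $0<\theta<\pi$. We write $\Gamma(P,Q)$ for the set of critical angles and $\Gamma^\circ(P,Q)$ for the set of proper ones.

These two sets differ by at most two elements. A proper critical pair has a *conjugate pair*
$$y=\frac{v-(\cos\theta)u}{\sin\theta}\in P^*\cap S,\qquad z=\frac{u-(\cos\theta)v}{\sin\theta}\in Q^*\cap S, \tag{1}$$
which satisfies $y\perp u$ and $z\perp v$.

We use two facts from Seeger and Sossa (2016). First, every local maximizer of the angle on $(P\cap S)\times(Q\cap S)$ is a critical pair. Their Proposition 1.3 states this for global maximizers, but the proof is local: one differentiates at $t=0^+$ along $(u+td)/\|u+td\|$ for $d\in P$, and likewise for $v$. Second, their Corollary 2.2 gives, in particular for regular cones,
$$\Gamma^\circ(P^*,Q^*)=\{\pi-\theta:\theta\in\Gamma^\circ(P,Q)\}. \tag{2}$$

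Suppose that $P$ and $Q$ have $p$ and $q$ generators. Theorem 7.3 of Seeger and Sossa (2016) obtains $\Gamma(P,Q)$ by solving a generalized eigenvalue problem for each *configuration*, that is, each pair $(I,J)$ of nonempty linearly independent sets of generators of $P$ and $Q$. Their Remark 7.5 deduces that
$$\operatorname{card}\Gamma(P,Q)\le\sum_{i=1}^n\sum_{j=1}^n\binom pi\binom qj(i+j). \tag{3}$$
They also prove a bound in terms of the nonzero faces $F$ of $P$ and $E$ of $Q$, namely
$$\operatorname{card}\Gamma(P,Q)\le2\sum_F\sum_E\min\{\dim F,\dim E\}. \tag{4}$$
For fixed $n$, the right-hand side of (3) has order $(pq)^n$. For regular cones in $\mathbb R^3$ with $p$ and $q$ extreme rays, the right-hand side of (4) equals $10pq+6(p+q)+6$. Our subject is the best possible bound.

**Definition 1.2** For $p\ge n$, let $\mathcal K_n(p)$ be the set of regular polyhedral cones in $\mathbb R^n$ with at most $p$ extreme rays. Put
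$$\mathfrak m_n(p,q):=\max_{P\in\mathcal K_n(p),\ Q\in\mathcal K_n(q)}\operatorname{card}\Gamma^\circ(P,Q),\qquad \mathfrak m_n(p):=\max_{K\in\mathcal K_n(p)}\operatorname{card}\Gamma^\circ(K,K).$$

Throughout the paper,
$$k:=\lfloor(n-1)/2\rfloor .$$

**Theorem 1.3**

(a) *For all $p,q\ge3$,*
$$\mathfrak m_3(p,q)=2(p+q),\qquad\mathfrak m_3(p)=2p.$$

(b) *For all $n\ge4$ and $p,q\ge n$,*
$$\left(\frac{pq}{16k^2}\right)^k\le\mathfrak m_n(p,q)\le\left\lfloor\frac n2\right\rfloor4^n\binom pk\binom qk .$$

(c) *For all $n\ge4$ and $p\ge2n$,*
$$\left(\frac p{10k}\right)^{2k}\le\mathfrak m_n(p)\le\left\lfloor\frac n2\right\rfloor4^n\binom pk^2 .$$

Thus $\mathfrak m_n(p,q)$ has order $(pq)^k$ for each fixed $n\ge4$, and dimension three is an exception. The upper bound in (b) is at most $(2^{12}pq/k^2)^k$. Hence $\mathfrak m_n(p,q)^{1/k}$ lies between two absolute constant multiples of $pq/n^2$ for all $p,q\ge n\ge4$. We do not determine the best constant in front of $(pq)^k$.

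The paper is organized as follows.

- Section 2 refines (4) and proves the upper bounds in (b) and (c).
- Section 3 shows that, in dimension three, proper critical pairs occur in the same cyclic order around both cones.
- Section 4 proves (a).
- Section 5 proves the lower bounds in (b) and (c). It also finds, for fixed $n\ge4$, the worst-case order of the number of configurations needed in Theorem 7.3 of Seeger and Sossa.

### 1.1 Related work

For a single polyhedral cone, Iusem and Seeger (2009) bounded the number of critical angles from above, and Gourion and Seeger (2010) studied this number experimentally on random cones. Algorithms for two cones appear in Orlitzky (2020), de Oliveira et al. (2023) and Barbarino et al. (2026). A bilinear form on two orthants can have $(2^p-1)(2^q-1)$ critical pairs, and such examples translate into pairs of cones, see Seeger and Sossa (2023) and Barbarino et al. (2026). There, however, the dimension grows with $p$ and $q$. Nishijima (2026) proves uniform finiteness results for definable cones, with explicit upper bounds in the semialgebraic case. We know of no earlier determination of the growth of $\mathfrak m_n(p,q)$ or $\mathfrak m_n(p)$.

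An upper bound of order $(pq)^k$ already follows by combining (4) with the upper bound theorem of McMullen (1970). The main content of Theorem 1.3 is therefore the exact result for $n=3$ and the matching lower bounds for $n\ge4$.

Two existing ideas enter these lower bounds. The first comes from Euclidean double normals. Pach and Swanepoel (2015a, b) showed that the maximal number of double-normal pairs of a finite set grows linearly in the plane and quadratically in space. We borrow their device of two short arcs with orthogonal tangents, and our case $n=4$ is a conic counterpart of their example. The second is that a polytope with few facets can have a planar shadow with very many vertices (Amenta and Ziegler 1999), and that these vertices can be placed on a parabola (Bach et al. 2025, Theorem 1.3). Lemma 5.1 is a functional variant of the latter result. We prove it directly, using iterated sawtooth maps in the spirit of the approximation of $x^2$ by Yarotsky (2017).

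## 2 Critical pairs attached to a pair of faces

In this section $P$ and $Q$ are regular polyhedral cones in $\mathbb R^n$. A *boundary face* of a cone is a face other than $\{0\}$ and the cone itself.

Let $(u,v)$ be a proper critical pair with conjugate pair $(y,z)$, and let $F$ and $E$ be faces of $P$ and $Q$. We say that $(u,v)$ is *attached* to $(F,E)$ if
$$u\in F,\qquad y\perp F,\qquad v\in E,\qquad z\perp E.$$
A vector of $P^*$ that is orthogonal to a relative interior point of a face is orthogonal to the whole face. So $(u,v)$ is always attached to the faces that contain $u$ and $v$ in their relative interiors. These are boundary faces, because $u,v,y,z$ are nonzero.

**Proposition 2.1** *The proper critical pairs attached to $(F,E)$ form at most*
$$\min\{\dim F,\ \dim E,\ n-\dim F,\ n-\dim E\}\le\lfloor n/2\rfloor$$
*different angles.*

*Proof* Let $A$ and $B$ be the orthogonal projectors onto $\operatorname{span}F$ and $\operatorname{span}E$. An attached pair $(u,v)$ with $\lambda=\langle u,v\rangle$ satisfies
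$$Au=u,\qquad Av=\lambda u,\qquad Bv=v,\qquad Bu=\lambda v.$$
The plane $W=\operatorname{span}\{u,v\}$ is therefore invariant under $A$ and $B$, and $(A-B)^2$ acts on it as multiplication by $1-\lambda^2$. Since $(A-B)^2$ is symmetric, planes belonging to different values of $\lambda^2$ are orthogonal.

Suppose that $\lambda\ne0$, and let $(u',v')$ be an attached pair with cosine $-\lambda$ and plane $W'$. We claim that $W\cap W'=\{0\}$. If $W=W'$, then $\mathbb Ru=A(W)=\mathbb Ru'$, and pointedness gives $u=u'$. In the same way $v=v'$, which is impossible. If $W\cap W'$ is a line, then it is invariant under $A$ and $B$, and so is its orthogonal complement in $W$. These two lines must be the eigenspaces $\mathbb Ru$ and $\mathbb Ry$ of $A|_W$. But $Bu=\lambda v\notin\mathbb Ru$. This proves the claim.

Choose one attached pair for each angle. By the above, the sum of the corresponding planes is direct. Each plane contains its four unit vectors $u,v,y,z$. We thus obtain linearly independent families, indexed by the angles, in each of $\operatorname{span}F$, $\operatorname{span}E$, $F^\perp$ and $E^\perp$. □

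A cone $P\in\mathcal K_n(p)$ is the cone over a polytope of dimension $d=n-1$ with $p'\le p$ vertices. Triangulate the boundary of this polytope without new vertices. Let $\mathcal T(P)$ be the family of sets of generators that correspond to the nonempty simplices.

**Lemma 2.2** *Let $P\in\mathcal K_n(p)$. Both $\operatorname{card}\mathcal T(P)$ and the number of boundary faces of $P$ are at most $2^n\binom pk$.*

*Proof* The triangulation is a simplicial $(d-1)$-sphere with $p'$ vertices. By the Dehn–Sommerville relations and the upper bound theorem (McMullen 1970; Stanley 1975), its $h$-vector satisfies
$$h_i=h_{d-i}\le\binom{p'-d-1+i}{i}\qquad(0\le i\le k).$$
Since $k\le p/2$, every $h_i$ is at most $\binom pk$. The number of simplices, including the empty one, is $\sum_{i=0}^dh_i2^{d-i}<2^n\binom pk$. Each boundary face is the smallest face containing some simplex, so there are no more boundary faces than simplices. □

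**Corollary 2.3** *For $p,q\ge n$, one has $\mathfrak m_n(p,q)\le\lfloor n/2\rfloor4^n\binom pk\binom qk$.*

*Proof* Sum the bound of Proposition 2.1 over all pairs of boundary faces and apply Lemma 2.2. □

As $\mathfrak m_n(p)\le\mathfrak m_n(p,p)$, this gives the upper bounds in Theorem 1.3(b) and (c).

## 3 A cyclic order principle in dimension three

Let $K\subseteq\mathbb R^3$ be a regular polyhedral cone with $p$ extreme rays. We encode a boundary point of $K$, together with an inner normal, as a complex vector:
$$\Lambda(K):=\{u+\mathrm iy:\ u\in K\cap S,\ y\in K^*\cap S,\ \langle u,y\rangle=0\}\subseteq\mathbb C^3.$$
This encoding of orthonormal pairs is classical in the theory of spinors (Cartan 1966).

The set $\Lambda(K)$ is a simple closed curve made of the $2p$ arcs
$$\Lambda_F:=\{u+\mathrm iy\in\Lambda(K):u\in F,\ y\perp F\},$$
one for each boundary face $F$. To see this, list the unit generators $g_1,\dots,g_p$ in cyclic order, and let $y_j$ be the inner unit normal of the facet $\operatorname{cone}\{g_j,g_{j+1}\}$. On the arc of the ray $\mathbb R_+g_j$, one has $u=g_j$ while $y$ moves from $y_{j-1}$ to $y_j$. On the next arc, one has $y=y_j$ while $u$ moves from $g_j$ to $g_{j+1}$.

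Write $w\cdot w'=w^Tw'$ for the complex *bilinear* product. Every $w\in\Lambda(K)$ satisfies $w\cdot w=0$.

**Lemma 3.1** *If $w,w'\in\Lambda(K)$ are distinct, then $w\cdot w'\ne0$ and $\operatorname{Im}(w\cdot w')\ge0$.*

*Proof* Write $w=u+\mathrm iy$ and $w'=u'+\mathrm iy'$. Then $\operatorname{Im}(w\cdot w')=\langle u,y'\rangle+\langle u',y\rangle$, and both terms are nonnegative.

Suppose that $w\cdot w'=0$. The bilinear product then vanishes identically on the complex span of $w$ and $w'$. As the product is nondegenerate on $\mathbb C^3$, this span is a line, so $w'=e^{\mathrm i\phi}w$ for some real $\phi$. It follows that $\langle u,y'\rangle=\sin\phi$ and $\langle u',y\rangle=-\sin\phi$. Hence $\sin\phi=0$ and $w'=\pm w$. Pointedness excludes $w'=-w$, and $w'=w$ is excluded by assumption. □

For $r>0$ and $\alpha\in[0,\pi]$, put $\sqrt{re^{\mathrm i\alpha}}:=\sqrt r\,e^{\mathrm i\alpha/2}$. For distinct $w_1,w_2,w_3\in\Lambda(K)$, Lemma 3.1 allows us to define
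$$\varepsilon(w_1,w_2,w_3):=\frac{\det(w_1,w_2,w_3)}{\sqrt2\,\sqrt{w_1\cdot w_2}\,\sqrt{w_1\cdot w_3}\,\sqrt{w_2\cdot w_3}}. \tag{5}$$

**Lemma 3.2** *The curve $\Lambda(K)$ has an orientation for which $\varepsilon=1$ on positively ordered triples and $\varepsilon=-1$ on negatively ordered triples.*

*Proof* The symmetric matrix $(w_j\cdot w_l)$ has zero diagonal. Taking its determinant gives
$$\det(w_1,w_2,w_3)^2=2(w_1\cdot w_2)(w_1\cdot w_3)(w_2\cdot w_3),$$
so $\varepsilon=\pm1$. The function $\varepsilon$ is continuous and changes sign when two arguments are exchanged. The space of ordered triples of distinct points of a simple closed curve has two connected components, one for each cyclic order, and a transposition exchanges them. The conclusion follows. □

From now on, each curve $\Lambda(K)$ carries this orientation. To a proper critical pair $(u,v)$ of $(P,Q)$, with conjugate pair $(y,z)$, we associate
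$$w:=u+\mathrm iy\in\Lambda(P),\qquad\widehat w:=z+\mathrm iv\in\Lambda(Q^*).$$

**Theorem 3.3** *Let $P,Q\subseteq\mathbb R^3$ be regular polyhedral cones, and let $(u_j,v_j)$, $1\le j\le N$, be distinct proper critical pairs of $(P,Q)$. Then the points $w_j$ are distinct, the points $\widehat w_j$ are distinct, and the two families have the same cyclic order on $\Lambda(P)$ and $\Lambda(Q^*)$.*

*Proof* By (1), a proper critical pair with angle $\theta$ satisfies
$$v=(\cos\theta)u+(\sin\theta)y,\qquad z=(\sin\theta)u-(\cos\theta)y.$$
Thus $\widehat w_j=e^{\mathrm i\psi_j}w_j$, where $\psi_j=\pi/2-\theta_j$ and $|\psi_j|<\pi/2$. In particular,
$$\widehat w_j\cdot\widehat w_l=e^{\mathrm i(\psi_j+\psi_l)}\,w_j\cdot w_l. \tag{6}$$
By Lemma 3.1 and (6), $w_j=w_l$ if and only if $\widehat w_j=\widehat w_l$. Together these equalities give $(u_j,v_j)=(u_l,v_l)$. Both families therefore consist of distinct points.

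For $j\ne l$, let $\alpha,\widehat\alpha\in[0,\pi]$ be the arguments of $w_j\cdot w_l$ and $\widehat w_j\cdot\widehat w_l$. By (6), the number $\widehat\alpha-\alpha-\psi_j-\psi_l$ is a multiple of $2\pi$. Its absolute value is less than $2\pi$, so it is zero. Hence
$$\sqrt{\widehat w_j\cdot\widehat w_l}=e^{\mathrm i(\psi_j+\psi_l)/2}\sqrt{w_j\cdot w_l}.$$
Replacing a triple $(w_j,w_l,w_r)$ by $(\widehat w_j,\widehat w_l,\widehat w_r)$ thus multiplies both the numerator and the denominator of (5) by $e^{\mathrm i(\psi_j+\psi_l+\psi_r)}$. So $\varepsilon$ is unchanged, and Lemma 3.2 completes the proof. □

## 4 The exact count in dimension three

The two propositions of this section prove Theorem 1.3(a).

**Proposition 4.1** *For $p,q\ge3$, one has $\mathfrak m_3(p,q)\le2(p+q)$ and $\mathfrak m_3(p)\le2p$.*

*Proof* Let $P\in\mathcal K_3(p)$ and $Q\in\mathcal K_3(q)$. Consider $N$ proper critical pairs, no two of which are attached to a common pair of faces. We show that $N\le2(p+q)$, and we may assume that $N\ge3$.

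Partition $\Lambda(P)$ into at most $2p$ half-open arcs by removing the final endpoint of each $\Lambda_F$. The curve $\Lambda(Q^*)$ is obtained from $\Lambda(Q)$ by exchanging real and imaginary parts. It therefore has a partition into at most $2q$ half-open arcs, on each of which $v\in E$ and $z\perp E$ for a fixed face $E$ of $Q$.

By Theorem 3.3, we can number the pairs modulo $N$ so that both $(w_j)$ and $(\widehat w_j)$ are in cyclic order. There are at most $2p$ indices $j$ for which $w_j$ and $w_{j+1}$ lie in different arcs. There are at most $2q$ for which $\widehat w_j$ and $\widehat w_{j+1}$ do. Every index is of one of these two kinds, since otherwise the pairs numbered $j$ and $j+1$ would be attached to a common pair of faces. Hence $N\le2p+2q$.

For $n=3$, Proposition 2.1 says that pairs attached to a common $(F,E)$ form the same angle. Choosing one critical pair for each proper critical angle gives the first bound.

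If $P=Q$, choose one pair $(u,v)$ for each proper critical angle, and include its reversal $(v,u)$. These two cannot both be attached to $(F,E)$, for then $v\in F$ and $y\perp F$, whereas $\langle y,v\rangle=\sin\theta>0$. Thus $2\operatorname{card}\Gamma^\circ(P,P)\le4p$. □

For the reverse inequalities we perturb two polygons inscribed in a spherical Reuleaux triangle.

**Proposition 4.2** *For $p,q\ge3$, one has $\mathfrak m_3(p,q)\ge2(p+q)$ and $\mathfrak m_3(p)\ge2p$.*

*Proof* Take $c_1,c_2,c_3\in S$ with pairwise inner products $1/2$. Let $\gamma$ be the shorter arc from $c_2$ to $c_3$ on the circle $\{x\in S:\langle x,c_1\rangle=1/2\}$. Let $P$ be generated by $c_1,c_2,c_3$ and $p-3$ further points of $\gamma$. Define $Q$ in the same way with $q-3$ further points.

In the plane $\langle x,c_1\rangle=1$, the generators appear as the center of a circle and points of an arc shorter than a half-circle. So both cones are regular and all their generators are extreme. Any two points of $\gamma\cup\{c_1\}$ have inner product at least $1/2$. Consequently, if $g\ne g'$ are generators of $P$ and $h$ is a generator of $Q$ with $\langle g,h\rangle=1/2$, then
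$$\langle h-\langle g,h\rangle g,\ g'\rangle\ge\tfrac12\big(1-\langle g,g'\rangle\big)>0. \tag{7}$$
The same holds with $P$ and $Q$ exchanged.

*Pairs of generators.* By (7), the following $p+q$ pairs of generators are proper critical pairs: the pairs $(c_1,h)$ with $h\ne c_1$, the pairs $(g,c_1)$ with $g\ne c_1$, and the pairs $(c_2,c_3)$ and $(c_3,c_2)$.

*Pairs formed with a facet.* For each facet $\operatorname{cone}\{h,h'\}$ of $Q$, there is $g\in\{c_1,c_2,c_3\}$ with $\langle g,h\rangle=\langle g,h'\rangle=1/2$. Let $v$ be the normalized projection of $g$ onto $\operatorname{span}\{h,h'\}$. Then $v=(h+h')/\|h+h'\|$ lies in the relative interior of the facet. Adding the inequalities (7) for $h$ and $h'$ gives
$$\langle v-\langle g,v\rangle g,\ g'\rangle>0 \tag{8}$$
for all generators $g'\ne g$ of $P$. The vector $g$ is also a generator of $Q$, different from $h$ and $h'$, so it lies strictly on the inner side of the facet. Hence $g-\langle g,v\rangle v$ is a nonzero inner normal of the facet, and $(g,v)$ is a proper critical pair. This gives $q$ pairs, and the facets of $P$ give $p$ more.

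*Separating the angles.* Move the $p+q$ generators independently on $S$, defining each $v$ as the normalized projection above. For small displacements the face structures are unchanged, and the left-hand sides of (7) and (8) stay positive. Each $v$ stays inside its facet, and each $g$ stays strictly on the inner side of that facet. So all $2(p+q)$ pairs remain proper critical pairs.

The squared sines of their angles have the forms
$$\|g\times h\|^2,\qquad\frac{\det(g,h,h')^2}{\|h\times h'\|^2},\qquad\frac{\det(g,g',h)^2}{\|g\times g'\|^2}.$$
These are real-analytic functions of the generators, and each depends on all the generators appearing in it. No two of the $2(p+q)$ functions involve the same set of variables, so no two are identical. The zero set of a nonzero analytic function on a connected manifold is closed and nowhere dense. Hence some arbitrarily small displacement makes all the angles different.

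For a single cone, take $Q=P$ and move its $p$ generators. Up to reversal, we have $p$ pairs of generators and $p$ pairs formed with a facet. Two of the resulting functions involve the same variables only if they come from the same triple of generators and from different facets. They then have the same nonzero numerator and nonidentical denominators. So again no two are identical, and a small displacement gives $2p$ different angles. □

## 5 Cones with many critical angles in higher dimensions

In this section $n\ge4$ and $m:=n-2$. Thus $m\ge2$ and $m\in\{2k-1,2k\}$. In view of (2), it suffices to construct cones defined by few inequalities. They will be cones over the epigraphs of the following functions.

**Lemma 5.1** *Let $N\ge1$ be an integer. There are a function $f:\mathbb R^m\to\mathbb R$, a set $Z\subseteq\mathbb R^m$ of $N^k$ points, and a constant $\kappa>0$ with the following properties.*

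(i) *The function $f$ is a maximum of $m+1+k(N-1)$ affine functions.*

(ii) *The points of $Z$ have pairwise different first coordinates.*

(iii) *For each $a\in Z$, one has $f(a)=a_1^2$, and $f(\xi)-\xi_1^2\ge\kappa\|\xi-a\|$ for all $\xi$ near $a$.*

*Proof* Let $\sigma(s)$ be the distance from $s$ to the nearest even integer, and set
$$\zeta(s,t):=\max_{j=0,\dots,N}\big[(t-\sigma(j))^2-(s-j)^2\big].$$
For $s\in[0,N]$, treating even and odd $j$ separately gives
$$\zeta(s,t)=\max\big\{t^2-\sigma(s)^2,\ (1-t)^2-(1-\sigma(s))^2\big\}.$$
Hence $\zeta\ge0$ on $[0,N]\times[0,1]$, with equality exactly when $t=\sigma(s)$.

For $x\in\mathbb R^k$, put $x_{k+1}:=1/2$ and
$$R(x):=\sum_{i=1}^kN^{-2i}\,\zeta(Nx_i,x_{i+1}).$$
On $]0,1[^k$, the function $R$ is nonnegative and vanishes exactly when $x_{i+1}=\sigma(Nx_i)$ for all $i$. For each $x_{i+1}\in\,]0,1[$, this equation has $N$ solutions $x_i\in\,]0,1[$. So $R$ has exactly $N^k$ zeros in $]0,1[^k$, and each is determined by its first coordinate.

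The function $\zeta(s,t)-t^2+s^2$ is a maximum of $N+1$ affine functions. The quadratic terms of $R$ telescope:
$$\sum_{i=1}^kN^{-2i}(x_{i+1}^2-N^2x_i^2)=\tfrac14N^{-2k}-x_1^2.$$
Therefore $R(x)=\sum_{i=1}^k\varphi_i(x)-x_1^2$, where each $\varphi_i$ is a maximum of $N+1$ affine functions.

We use the remaining $m-k$ variables to replace this sum by a maximum. Let $\ell:=m-k+1\in\{k,k+1\}$, and put $\varphi_{k+1}:=0$ if $\ell=k+1$. Write $\xi=(x,r_1,\dots,r_{\ell-1})\in\mathbb R^m$, set $r_\ell:=-(r_1+\dots+r_{\ell-1})$, and define
$$f(\xi):=\ell\max_{1\le i\le\ell}\big[\varphi_i(x)+r_i\big].$$
This is a maximum of $k(N+1)+(\ell-k)=m+1+k(N-1)$ affine functions, which proves (i).

We have $f(\xi)\ge\sum_i\varphi_i(x)$. For each $x$, equality holds for exactly one $r$, the one that makes all the numbers $\varphi_i(x)+r_i$ equal. So $f(\xi)-\xi_1^2$ is nonnegative on the open set $]0,1[^k\times\mathbb R^{\ell-1}$, where its zeros form a set $Z$ of $N^k$ points satisfying (ii).

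Let $a\in Z$. Since $f$ is polyhedral, for small $d$ we have
$$f(a+d)-(a_1+d_1)^2=\rho(d)-d_1^2,$$
with $\rho$ continuous and positively homogeneous of degree one. The left-hand side is positive for small $d\ne0$. Hence $\rho$ has a positive minimum on the unit sphere, and (iii) follows. □

We now place two such epigraphs opposite each other, with their first coordinate axes orthogonal, and compress all their other coordinates. The orthogonality requires $m\ge2$, which is why the construction is unavailable in dimension three.

**Theorem 5.2** *Let $n\ge4$, let $p_1,p_2\ge n$, and put $N_i:=1+\lfloor(p_i-n)/k\rfloor$. Let $T$ be a nonempty open subinterval of $]0,\pi/2[$. There are regular cones $P_1,P_2\subseteq\mathbb R^n$, defined by at most $p_1$ and $p_2$ linear inequalities, with the following properties.*

(a) *The angle has $(N_1N_2)^k$ local maximizers on $(P_1\cap S)\times(P_2\cap S)$ whose values are pairwise different and belong to $T$.*

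(b) *The cone $K=P_1\cap P_2$ is regular, and all these maximizers are critical pairs of $(K,K)$.*

*Proof* *Step 1: a model problem.* For $i=1,2$, let $f_i$ and $Z_i$ be given by Lemma 5.1 with $N=N_i$. Replace $f_i(\xi)$ by $f_i(\xi)+\alpha_i\xi_1$, with $\alpha_i$ small. By property (iii), each $a\in Z_i$ is still a strict local minimizer of $f_i(\xi)-\xi_1^2$, now with value $\alpha_ia_1$. By property (ii), choosing $(\alpha_1,\alpha_2)$ outside finitely many lines makes the numbers $\alpha_1a_1+\alpha_2b_1$, for $(a,b)\in Z_1\times Z_2$, pairwise different.

Consider the closed set
$$\Omega:=\{(s,\xi,s',\eta):\ s\ge f_1(\xi),\ s'\ge f_2(\eta)\}$$
and the function
$$\Phi(s,\xi,s',\eta):=s-\xi_1^2+s'-\eta_1^2.$$
The $(N_1N_2)^k$ points $(f_1(a),a,f_2(b),b)$ are strict local minimizers of $\Phi$ on $\Omega$, with pairwise different values.

*Step 2: homogenization.* Write $f_i(\xi)=\max_j[\beta_{ij}+\langle b_{ij},\xi\rangle]$ and define
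$$C_i:=\{(t,s,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^m:\ t\ge0,\ \ s\ge\beta_{ij}t+\langle b_{ij},\xi\rangle\text{ for all }j\}.$$
This cone has nonempty interior and is defined by $n+k(N_i-1)\le p_i$ inequalities.

It is also pointed. Indeed, if $\pm(t,s,d)\in C_i$, then $t=0$ and $\langle b_{ij},d\rangle=s$ for all $j$. So $f_i$ is affine in the direction $d$, and $f_i(\xi)-\xi_1^2$ is concave in that direction. Since this function has a strict local minimizer, $d=0$, and then $s=0$.

*Step 3: placing the cones.* Fix $\theta_0\in T$ and put $c:=\cos\theta_0\in\,]0,1[$. Choose unit vectors $e_1,e_2\in\mathbb R^2$ with $\langle e_1,e_2\rangle=c$, and let
$$\nu_1:=\tau(e_2-ce_1),\qquad\nu_2:=\tau(e_1-ce_2),\qquad\tau:=\frac c{2(1-c^2)}.$$
Then $\nu_i\perp e_i$ and $\langle\nu_1,e_2\rangle=\langle\nu_2,e_1\rangle=c/2$. For $\delta>0$, define
$$D_1\xi:=(\xi_1,\delta\xi_2,\delta\xi_3,\dots,\delta\xi_m),\qquad D_2\xi:=(\delta\xi_2,\xi_1,\delta\xi_3,\dots,\delta\xi_m),$$
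$$U_i(t,s,\xi):=(te_i+\delta^2s\,\nu_i,\ \delta D_i\xi)\in\mathbb R^2\times\mathbb R^m=\mathbb R^n.$$
The maps $U_i$ are linear isomorphisms. Hence $P_i:=U_i(C_i)$ is a regular cone defined by at most $p_i$ inequalities. We show that (a) and (b) hold for all sufficiently small $\delta$, the other data being fixed.

*Step 4: proof of* (a). For $\omega=(s,\xi,s',\eta)$, put $X:=U_1(1,s,\xi)$ and $Y:=U_2(1,s',\eta)$. As $\delta\to0$, uniformly for $\omega$ in bounded sets, we have $\langle D_1\xi,D_2\eta\rangle=O(\delta)$ and
$$\langle X,Y\rangle=c+\tfrac c2\delta^2(s+s')+O(\delta^3),$$
$$\|X\|^2=1+\delta^2\xi_1^2+O(\delta^4),\qquad\|Y\|^2=1+\delta^2\eta_1^2+O(\delta^4).$$
Consequently,
$$\Phi_\delta(\omega):=\frac2{c\,\delta^2}\left(\frac{\langle X,Y\rangle}{\|X\|\,\|Y\|}-c\right)=\Phi(\omega)+O(\delta). \tag{9}$$

Let $\bar\omega$ be one of the minimizers from Step 1. Choose a closed ball $B$ centered at $\bar\omega$ such that $\bar\omega$ is the unique minimizer of $\Phi$ on $\Omega\cap B$. Let $\omega_\delta$ minimize $\Phi_\delta$ on this compact set. By (9), $\omega_\delta\to\bar\omega$ and $\Phi_\delta(\omega_\delta)\to\Phi(\bar\omega)$. For small $\delta$, the point $\omega_\delta$ is interior to $B$, so it is a local minimizer of $\Phi_\delta$ on $\Omega$. There are finitely many $\bar\omega$, with different values of $\Phi$, so the values $\Phi_\delta(\omega_\delta)$ are pairwise different for small $\delta$.

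The map $\omega\mapsto(X/\|X\|,Y/\|Y\|)$ is a homeomorphism from $\Omega$ onto the relatively open subset of $(P_1\cap S)\times(P_2\cap S)$ where both $t$-coordinates are positive. Under this map, minimizing $\Phi_\delta$ amounts to maximizing the angle. We thus obtain $(N_1N_2)^k$ local maximizers with different angles. By (9) these angles tend to $\theta_0$, so they belong to $T$ for small $\delta$.

*Step 5: proof of* (b). Let $X$ and $Y$ correspond to one of the points $\omega_\delta$, and write $U_1^{-1}Y=(\tilde t,\tilde s,\tilde\xi)$. Since $e_2=ce_1+\tau^{-1}\nu_1$ and $\omega_\delta$ stays bounded,
$$\tilde t=c+O(\delta^2),\qquad\tilde s=\tau^{-1}\delta^{-2}+O(1),\qquad\tilde\xi=D_1^{-1}D_2\eta=O(\delta^{-1}).$$
For small $\delta$, this point satisfies all the inequalities of $C_1$ strictly. So $Y\in\operatorname{int}P_1$, and in the same way $X\in\operatorname{int}P_2$. In particular $X,Y\in K$.

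The cone $K$ is pointed. It has nonempty interior because $\operatorname{int}P_1$ meets $P_2$, which is the closure of its interior. Finally, $(X/\|X\|,Y/\|Y\|)$ is critical for $(P_1,P_2)$ by (a), and $P_1^*\cup P_2^*\subseteq K^*$. Hence it is critical for $(K,K)$. □

*Proof of Theorem 1.3*(b) *and* (c). The upper bounds were proved in Sect. 2. In Theorem 5.2 we have
$$p_i\le kN_i+n-1\le kN_i+2k+1\le4kN_i,$$
so $N_i\ge p_i/(4k)$.

For (b), take $(p_1,p_2)=(p,q)$. Then $P_1^*\in\mathcal K_n(p)$ and $P_2^*\in\mathcal K_n(q)$. Local maximizers are critical, so (2) gives
$$\operatorname{card}\Gamma^\circ(P_1^*,P_2^*)\ge(N_1N_2)^k\ge\left(\frac{pq}{16k^2}\right)^k.$$

For (c), take $p_1=p_2=\lfloor p/2\rfloor$, which is at least $n$ and at least $2p/5$. The regular cone $K$ is defined by at most $p$ inequalities, so $K^*\in\mathcal K_n(p)$. By Theorem 5.2(b) and (2),
$$\operatorname{card}\Gamma^\circ(K^*,K^*)\ge N_1^{2k}\ge\left(\frac p{10k}\right)^{2k}.\qquad\square$$

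We return at last to Theorem 7.3 of Seeger and Sossa (2016). A configuration $(I,J)$ *produces* the angles of the critical pairs $(u,v)$ with $u$ and $v$ in the relative interiors of $\operatorname{cone}I$ and $\operatorname{cone}J$. These are the angles that their eigenvalue problem and sign conditions return for $(I,J)$. Their procedure visits all configurations, whose number can have order $(pq)^n$. For regular cones and fixed $n\ge4$, the next result shows that order $(pq)^k$ is sufficient for the proper critical angles, and necessary in the worst case.

**Corollary 5.3** *Let $p,q\ge n\ge4$.*

(a) *For all $P\in\mathcal K_n(p)$ and $Q\in\mathcal K_n(q)$, the configurations in $\mathcal T(P)\times\mathcal T(Q)$ produce every proper critical angle. There are at most $4^n\binom pk\binom qk$ of them.*

(b) *For some $P\in\mathcal K_n(p)$ and $Q\in\mathcal K_n(q)$, every family of configurations that produces all the proper critical angles has at least $\frac2n\big(pq/(16k^2)\big)^k$ members.*

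*Proof* The components of a proper critical pair lie on the boundaries of $P$ and $Q$. They therefore lie in the relative interiors of $\operatorname{cone}I$ and $\operatorname{cone}J$ for some $I\in\mathcal T(P)$ and $J\in\mathcal T(Q)$. With Lemma 2.2, this gives (a).

For any configuration, the relative interiors of $\operatorname{cone}I$ and $\operatorname{cone}J$ are each contained in the relative interior of a single face. By Proposition 2.1, the configuration produces at most $n/2$ proper critical angles. Part (b) now follows from Theorem 1.3(b). □

## References

Amenta N, Ziegler GM (1999) Deformed products and maximal shadows of polytopes. Contemp Math 223:57–90

Bach E, Disser Y, Huiberts S, Mosis N (2025) An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648 (revised version; preliminary version in SODA 2026)

Barbarino G, Gillis N, Sossa D (2026) Computing the least cone-constrained singular value of matrices. J Optim Theory Appl 210:4

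Cartan É (1966) The theory of spinors. Hermann, Paris

de Oliveira W, Sessa V, Sossa D (2023) Computing critical angles between two convex cones. arXiv:2310.00081

Gourion D, Seeger A (2010) Critical angles in polyhedral convex cones: numerical and statistical considerations. Math Program 123:173–198

Iusem A, Seeger A (2005) On pairs of vectors achieving the maximal angle of a convex cone. Math Program 104:501–523

Iusem A, Seeger A (2009) Searching for critical angles in a convex cone. Math Program 120:3–25

McMullen P (1970) The maximum numbers of faces of a convex polytope. Mathematika 17:179–184

Nishijima M (2026) Uniform symmetric spectral finiteness of cones definable in o-minimal structures. arXiv:2611.13376

Orlitzky M (2020) When a maximal angle among cones is nonobtuse. Comput Appl Math 39. doi:10.1007/s40314-020-1115-y

Pach J, Swanepoel KJ (2015a) Double-normal pairs in the plane and on the sphere. Beitr Algebra Geom 56:423–438

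Pach J, Swanepoel KJ (2015b) Double-normal pairs in space. Mathematika 61:259–272

Seeger A, Sossa D (2016) Critical angles between two convex cones I. General theory. TOP 24:44–65

Seeger A, Sossa D (2023) Cone-constrained singular value problems. J Convex Anal 30:1285–1306

Stanley RP (1975) The upper bound conjecture and Cohen–Macaulay rings. Stud Appl Math 54:135–142

Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. Neural Netw 94:103–114
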